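# Tight Bandwidth Bounds under Every Message Schedule for Exact Belief Updating in Multiply Sectioned Bayesian Networks of Fixed Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a multiply sectioned Bayesian network (MSBN), agents hold private probability tables and update their beliefs by exchanging messages. We determine how many bits they must exchange. To every structure, allocation of tables and fixed message schedule we attach an integer $W$, computable in polynomial time from minimum cuts. For a fixed number of tables and agents, and entries of $\ell$ bits, exact marginalization costs $\Theta(W\ell)$ bits, provided $\ell$ is at least a constant multiple of the logarithm of the number of joint states. Ordinary belief tables attain the bound. The lower bound holds for all randomized protocols. Its constant is independent of the table sizes and the schedule, but decreases exponentially with the number of tables.

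The same bounds hold for posterior probabilities given findings, in connected Bayesian networks with at least three states per variable. They give the whole tradeoff between bandwidth and repeated communication for each such structure. We identify the bandwidth at which repetition stops helping, and show that removing one message from a schedule can raise the cost by an arbitrarily large power of the number of states.

`keywords`: Bayesian networks, multi-agent inference, distributed inference, communication complexity, minimum cuts.

## 1 Introduction

A Bayesian network (BN) [9] represents a joint distribution as a product of local tables. When the tables belong to different agents, inference requires communication. Multiply sectioned Bayesian networks (MSBNs) [20, 15] organize the agents into a hypertree and pass belief along it, first inward and then outward.

To keep messages small, the interface between two subnets is divided into linkages. Originally, each linkage required its own propagation in the receiving subnet, and this was thought to be the price of reduced bandwidth. Xiang [16] showed that two local propagations suffice. This leaves the other side of the tradeoff unexamined. How small can the messages be? Can repeated propagation *between* subnets make them smaller?

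Several works bear on these questions. Xiang and Jensen [18] decomposed messages according to their direction. Xiang optimized schedules for off-line time [14] and compared the messages of several inference methods [17]. Xiang and Lesser [19] derived the MSBN representation from a few design choices. These works do not give lower bounds for arbitrarily encoded messages.

Such bounds belong to communication complexity [10]. Abelson [1] bounded the number of real-valued messages by the rank of a mixed Hessian (see also [12, 3]), a quantity that does not depend on the schedule. Nisan and Wigderson [13] proved that one extra round can save much communication for pointer chasing. Closest to our subject, Langberg, Li, Mani Jayaraman and Rudra [11] bounded the time for sum-product queries on a network. Their bounds are nearly tight for bounded arity and degeneracy under a worst-case allocation of the tables. They also settled a chain of matrix-vector products over $\mathbb F_2$ on a line. We know of no earlier result that determines the cost for each structure, allocation and schedule.

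We give such a result. Suppose $p$ agents hold $m$ tables with $\ell$-bit entries, the variables have $D$ joint states, and one agent wants a marginal of the product. We define the *width* $W$ of a schedule and prove that, for $\ell\ge 8m(9m+\log_2D)$,

$$
\frac{W\ell}{5184\,m^2\,24^m}\;\le\;\text{least number of bits exchanged}\;\le\;p\,m(m+1)\,W\ell .
$$

The upper bound is deterministic and exact. The lower bound allows randomization and relative error $2^{-\ell}$. Thus, for a fixed structure and at this precision, no encoding improves on well-chosen belief tables by more than a constant factor, under any schedule. The lower bound is informative when the tables are large compared with $24^m$.

The upper bound uses the uncrossing of minimum cuts, which goes back to Gomory and Hu [6]. For the lower bound, we construct $2^m$ coupled executions of an arbitrary protocol. We borrow three ideas: cubes of inputs, as in Babai, Nisan and Szegedy [2]; conditioning on a noisy Gaussian observation, as in Eldan [5] and El Alaoui and Montanari [4]; and the moment computation for random tensor networks of Hayden et al. [8].

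Section 2 explains the ideas informally, and Section 3 gives the model. Section 4 defines the width. Section 5 presents operations that attain it. Section 6 constructs the coupled executions, and Section 7 derives the lower bound. Section 8 applies the results to MSBNs. The main notation is collected in the Appendix.

## 2 Trading bandwidth for repeated communication

Consider the BN $x\to y\to z$, where each variable has $d$ states. Agent $A$ holds $P(x)$ and $P(z|y)$, agent $B$ holds $P(y|x)$, and $A$ wants the distribution of $z$.

If only one message is allowed, $B$ can send its table, which has $d^2$ entries. If $A$ may speak first, it sends $P(x)$. Then $B$ sums out $x$ and returns $P(y)$, and each message has $d$ entries.

This suggests a rule. Fix a budget $w$. An agent may *release* a table if it can multiply it with other available tables, and sum out the variables that occur nowhere else, so that at most $w$ entries remain. Released tables become available to the receiver and may enable further releases. The width is the least budget with which everything reaches the agent that wants the answer. In the example, it is $d^2$ for one message and $d$ for two.

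An agent need not follow this rule. It can send parts of tables, random projections or nonlinear functions of them, chosen in response to earlier messages. To show that this does not help, we make two versions of each table. The second version is made just before the table would be released, and it reproduces all messages that its holder has already sent.

With a budget below the width, some table never reaches the target agent. That agent cannot tell the two versions apart, so the alternating sum of its outputs over all choices of versions is zero. The alternating sum of the correct answers is the marginal computed from the *differences* of the versions. We show that, if the messages are short, these differences behave enough like independent Gaussian tables to keep that marginal away from zero.

## 3 Overview of the communication model

**Definition 1** *A* `structure` *consists of the following.*

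- *A set $N$ of variables, where $x\in N$ has $d_x\ge1$ states. We write $D=\prod_xd_x$.*
- *A set $F$ of $m\ge1$* `factors`*. Each $a\in F$ has a domain $N_a\subseteq N$, and these domains cover $N$.*
- *A set of $p$ agents, one of which is the* `target`*. Each factor has one agent as its* `holder`*.*
- *A* `query` *$Q\subseteq N$.*

*An* `input` *gives the holder of each factor $a$ a table $T_a$ over $N_a$.*

The structure is known to all agents, but a table is known only to its holder. We represent the query by an extra factor $o$ with $N_o=Q$, and write $F^+=F\cup\{o\}$.

For $S\subseteq F^+$, the *boundary* $\partial S$ is the set of variables that occur both in a factor of $S$ and in a factor of $F^+\setminus S$. The *size* of $S$ is $s(S)=\prod_{x\in\partial S}d_x$. For $S\subseteq F$, the *belief table* $B_S$ is the product of the tables $T_a$ $(a\in S)$, marginalized to $\partial S$. It has $s(S)$ entries. The target wants $B_F$, which is a table over $Q$.

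If $S$ is the disjoint union of $S_1,\dots,S_k$, the distributive law gives

$$
B_S=\sum_{(\bigcup_i\partial S_i)\setminus\partial S}\ \prod_iB_{S_i}. \tag{1}
$$

The function $\log s$ is the cut function of a weighted hypergraph on $F^+$, with one hyperedge per variable. It is therefore symmetric and submodular, so that

$$
s(S\cap S')\,s(S\cup S')\le s(S)\,s(S'),\qquad s(S\setminus S')\,s(S'\setminus S)\le s(S)\,s(S'). \tag{2}
$$

**Definition 2** *A* `schedule` *specifies a sender and a different receiver for each of $t$ messages. In a* `protocol` *for the schedule, message $j$ is a string of $c_j\ge0$ bits. It may depend arbitrarily on the sender's tables, the messages the sender has received, and shared random bits. The target finally computes an output from its own such data. The* `cost` *is $\sum_jc_j$.*

Let $F(j)$ be the set of factors held by the sender of message $j$. Let $\mathrm{In}(j)$ be the set of messages $i<j$ addressed to that agent. For $j=t+1$, both notations refer to the target.

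We assume that every holder other than the target is connected to the target by a chain of messages in increasing order. Otherwise no protocol exists. The schedule is otherwise arbitrary. For instance, it may consist of one or more executions of CommunicateBelief [16], each an inward pass followed by an outward pass on a hypertree.

## 4 Properties of schedule width

For $a\in U\subseteq F$, let

$$
\lambda(a,U)=\min\{s(S): a\in S\subseteq U\}.
$$

**Definition 3** *Given an integer* `budget` *$w\ge0$, define successively*

$$
U_j=F(j)\cup\bigcup_{i\in \mathrm{In}(j)}K_i\quad(j\le t+1),\qquad K_j=\{a\in U_j:\lambda(a,U_j)\le w\}\quad(j\le t).
$$

*The budget is* `sufficient` *if $U_{t+1}=F$. The* `width` *$W$ of the schedule is the least sufficient budget. A factor $a$ is* `released` *if it lies in some $K_j$, and the least such $j$ is denoted by $j(a)$.*

All these sets grow with $w$, and the budget $D$ is sufficient. The sender of message $j(a)$ is the holder of $a$, since otherwise $a$ would lie in an earlier $K_i$.

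Each $\lambda(a,U)$ is found by a minimum cut computation with weights $\log d_x$. As sizes are integers at most $D$, the weights need only $O(\log(|N|D))$ bits of precision. Binary search on $w$ then gives $W$ in polynomial time.

**Proposition 4** *For every budget and $i<j\le t$, the following hold:*

*(1) If $i\in\mathrm{In}(j)$, or if $i$ and $j$ have the same sender, then $K_i\subseteq K_j$.*

*(2) If $a\in K_j$, then $K_{j(a)}\subseteq K_j$.*

Proof:

(1) The set $K_i$ is the union of the subsets of $U_i$ of size at most $w$. In either case $K_i\subseteq U_j$, so each of these subsets lies in $U_j$ and hence in $K_j$.

(2) If $a\in F(j)$, then $j(a)$ and $j$ have the same sender. Otherwise $a\in K_i$ for some $i\in\mathrm{In}(j)$. The claim follows from (1) by induction on $j$. □

**Definition 5** *The* `hull` *$X_a$ of a released factor $a$ is a set that attains $\lambda(a,U_{j(a)})$ and, subject to this, has the fewest factors.*

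Note that $X_a\subseteq K_{j(a)}$. Different agents choose hulls from different sets, but any two hulls are nested or disjoint:

**Proposition 6** *Let $a$ and $b$ be released.*

*(1) If $a\in X_b$, then $X_a\subseteq X_b$.*

*(2) If $a\notin X_b$ and $b\notin X_a$, then $X_a\cap X_b=\emptyset$.*

Proof:

(1) By Proposition 4 (2), $X_a\cup X_b\subseteq K_{j(b)}$. Hence $s(X_a\cup X_b)\ge s(X_b)$. The first inequality of (2) gives $s(X_a\cap X_b)\le s(X_a)$. The choice of $X_a$ forces $X_a\cap X_b=X_a$.

(2) We have $s(X_a\setminus X_b)\ge s(X_a)$ and $s(X_b\setminus X_a)\ge s(X_b)$. By the second inequality of (2), both are equalities. The choice of $X_a$ forces $X_a\setminus X_b=X_a$. □

## 5 Inference operations

In this section, the budget is $W$. The only tables ever sent are the belief tables of hulls.

**Operation 7 (CombineBelief)** *When an agent performs* `CombineBelief` *on $S\subseteq F$, it does the following:*

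*(1) Among the hulls $X_b$, where $b\in S$ is held by another agent, select the distinct ones that are maximal under inclusion.*

*(2) Compute $B_S$ by equation (1), using as parts the selected hulls and the remaining single factors of $S$.*

**Operation 8 (ReleaseBelief)** *For $j=1,\dots,t$, the sender of message $j$ does the following:*

*(1) For each $a$ with $j(a)=j$, perform CombineBelief on $X_a$.*

*(2) For each $a\in K_j$, send $B_{X_a}$ unless the receiver has been sent it before.*

*Finally, the target performs CombineBelief on $F$.*

**Theorem 9** *ReleaseBelief computes $B_F$ exactly and sends at most $pmW$ numbers. If the input entries are integers in $[0,2^\ell]$, its cost is at most $pmW(m\ell+\log_2D+1)$.*

Proof:

We show by induction that the sender of message $j$ has $B_{X_a}$ for every $a\in K_j$. If another agent holds $a$, then $a\in K_i$ for some $i\in\mathrm{In}(j)$, and the table has been received. If the sender holds $a$ and $j(a)<j$, it has computed the table before.

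Suppose $j(a)=j$. Each $b\in X_a\setminus F(j)$ lies in some $K_i$ with $i\in\mathrm{In}(j)$, so $B_{X_b}$ has been received. By Proposition 6, the selected hulls are disjoint subsets of $X_a$. The remaining factors belong to the sender. Hence CombineBelief is correct. The same argument applies to the target, since $U_{t+1}=F$.

Each agent receives at most $m$ tables of at most $W$ entries. Each entry is an integer at most $D2^{m\ell}$. □

The saving in bandwidth does not require large local computations. The *domain graph* on $N$ is obtained by making each $N_a$ $(a\in F^+)$ complete.

**Proposition 10** *Suppose every variable has $d\ge2$ states and the domain graph has a junction tree (JT) with clusters of at most $k$ variables. Then each CombineBelief in Operation 8 can be done by one inward propagation in a JT whose tables have at most $d^k\max(W,1)$ entries.*

Proof:

Consider the graph formed by the factors of a hull $X_b$. Let $C$ be a set of variables that meets all paths from $N_b$ to $\partial X_b$ in this graph. Let $S$ consist of the factors of $X_b$ reachable from $b$ through shared variables outside $C$. Then $\partial S\subseteq C$, so $|C|\ge|\partial X_b|$ by Definition 5. By Menger's theorem, there are $|\partial X_b|$ disjoint paths from $N_b$ to $\partial X_b$. Since $N_b$ is complete, contracting these paths makes $\partial X_b$ complete.

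These contractions remove only variables internal to $X_b$, so they can be made for all selected hulls at once. Thus the graph of the tables being combined, with $Q$ made complete, is a minor of the domain graph. Treewidth does not increase under minors, so this graph has a JT with clusters of at most $k$ variables. This suffices for $B_F$. For $B_{X_a}$, add $\partial X_a$ to every cluster. □

## 6 Splitting belief tables

In this section, we construct the coupled executions. We assume $W\ge1$ and use the budget $W-1$, so that $U_{t+1}\ne F$. We fix a number $0<\tau<1$ and a deterministic measurable protocol of cost $c$, defined on inputs with real entries in $[1,2]$.

Tables are treated as vectors, with Euclidean norm $\|\cdot\|$. Mutual information $I$ and differential entropy $h$ are measured in nats.

We first show that limited information about a table leaves some scale at which it says little.

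**Proposition 11** *Let $T$ be uniform on $[1,2]^n$ and jointly distributed with a random vector $R$. Let $\xi$ be a standard Gaussian vector independent of $(T,R)$. Put $Y_\sigma=T+\sigma\xi$ and $\delta(\sigma)=E\|E[\xi\mid Y_\sigma,R]\|^2$. Then some $\sigma\in[\tau^2,\tau]$ satisfies*

$$
\delta(\sigma)\le\frac{I(T;R)+3n\sqrt\tau}{\ln(1/\tau)}.
$$

Proof:

De Bruijn's identity (see [7]) states that, for any bounded random vector $X$ independent of $\xi$,

$$
\frac{d}{d\sigma}h(X+\sigma\xi)=\frac1\sigma\,E\|E[\xi\mid X+\sigma\xi]\|^2 .
$$

Apply it conditionally on $R$ and integrate. This gives

$$
\int_{\tau^2}^{\tau}\delta(\sigma)\frac{d\sigma}{\sigma}=h(Y_\tau|R)-h(Y_{\tau^2}|R)\le h(Y_\tau)-h(Y_{\tau^2})+I(T;R).
$$

We have $h(Y_{\tau^2})\ge h(T)=0$. The entropy of a coordinate of $Y_\tau$ is at most its cross entropy with the density

$$
y\mapsto\frac{\exp(-\mathrm{dist}(y,[1,2])/\sqrt\tau)}{1+2\sqrt\tau}.
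$$

That cross entropy is at most $\ln(1+2\sqrt\tau)+\sqrt\tau\le3\sqrt\tau$. Hence $h(Y_\tau)\le3n\sqrt\tau$. The result follows since $\int_{\tau^2}^\tau d\sigma/\sigma=\ln(1/\tau)$. □

Next, we specify when the second version of each table is made.

**Definition 12** *There is a* `send` *event $e_j$ for each message, and a* `split` *event $g_a$ for each factor $a\in F$. Each agent arranges its sends and the splits of its factors in a sequence. The sends are in schedule order. If $a$ is released, $g_a$ is placed before $e_{j(a)}$ and after all earlier sends of the agent. Otherwise it is placed after all sends of the agent. Ties are broken arbitrarily.*

*The order $\prec$ is generated by these sequences and by the relations $e_i\prec e_j$ for $i\in\mathrm{In}(j)$. We write $V_a=\{b:g_b\prec g_a\}$ and $\lambda_a=\lambda(a,V_a\cup\{a\})$.*

This is a partial order, since inserting the splits into $e_1,\dots,e_t$ gives a linear extension.

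**Proposition 13** *(1) We have $g_a\prec e_j$ if and only if $a\in K_j$.*

*(2) If some send precedes $g_a$, then $\lambda_a\ge W$.*

Proof:

(1) Take a chain of generating relations from $g_a$ to $e_j$. Its first send $e_i$ belongs to the holder of $a$ and follows $g_a$, so $a\in K_i$. By Proposition 4 (1), the sets $K$ increase along the chain. The converse follows by the induction used for Proposition 4 (2).

(2) A split has immediate predecessors only in its holder's sequence. Hence the holder has a send before $g_a$. Let $e_j$ be the last one. Each $b\in V_a$ either lies in $F(j)$ or satisfies $g_b\prec e_j$. By (1), $V_a\cup\{a\}\subseteq U_j$ and $a\notin K_j$. Therefore $\lambda_a\ge\lambda(a,U_j)\ge W$. □

We now define the random experiment. The *original* tables $T_a^0$ have independent entries, uniform on $[1,2]$. Each factor $a$ also has independent *coins*: a standard Gaussian table $\xi_a$ and a random seed for sampling. The events are performed according to $\prec$, by the two operations below. They are used only in the analysis.

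**Operation 14 (SendBundle)** *The result of $e_j$ is the* `bundle` *$M_j=(M_j(\eta))_{\eta\in\{0,1\}^{K_j}}$. Here $M_j(\eta)$ is the message that the protocol prescribes when:*

*(1) the sender's tables are $T_a^{\eta_a}$ for $a\in F(j)\cap K_j$, and $T_a^0$ for $a\in F(j)\setminus K_j$;*

*(2) the received messages are $M_i(\eta|_{K_i})$ for $i\in\mathrm{In}(j)$.*

**Operation 15 (SplitTable)** *The* `record` *$R_a$ consists of the holder's original tables other than $T_a^0$, the results of its earlier splits, and the bundles $M_j$ with $e_j\prec g_a$ that it sends or receives. At $g_a$, the holder does the following:*

*(1) Let $\sigma_a\in[\tau^2,\tau]$ be the constant given by Proposition 11 for $(T_a^0,R_a)$, and put $\delta_a=\delta(\sigma_a)$.*

*(2) Form $Y_a=T_a^0+\sigma_a\xi_a$.*

*(3) Using the seed, draw $T_a^1$ from the conditional distribution of $T_a^0$ given $(R_a,Y_a)$.*

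*The result of $g_a$ is $T_a^1$.*

Each result depends only on the acting agent's originals and coins and on results of preceding events. So the experiment does not depend on the choice of a linear extension of $\prec$.

Let $O_a$ consist of the originals and coins of all agents other than the holder of $a$. Put $\bar R_a=(R_a,O_a)$.

**Proposition 16** *(1) The following are functions of $\bar R_a$: every original other than $T_a^0$, and the result of every event that neither equals nor follows $g_a$.*

*(2) $T_a^0$ and $O_a$ are independent given $R_a$.*

*(3) Given $(\bar R_a,Y_a)$, the tables $T_a^0$ and $T_a^1$ are independent and have the same distribution, which depends only on $(R_a,Y_a)$.*

Proof:

(1) The claim on originals is immediate. An event of the holder that neither equals nor follows $g_a$ precedes it, so its result is in $R_a$. The result of any other such event is computed from $O_a$ and the results of its predecessors. Induction applies to these.

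(2) Let $H$ consist of the holder's originals and the coins of its splits before $g_a$. Then $H$ and $O_a$ are independent. List the bundles in $R_a$ in schedule order. A bundle sent by the holder is a function of $H$ and earlier bundles in the list. A bundle received by the holder is a function of $O_a$ and earlier bundles in the list.

Hence each of the finitely many values of the list arises from a product set of pairs $(H,O_a)$. So $H$ and $O_a$ remain independent given the list. Both $T_a^0$ and $R_a$ are functions of $H$ and the list, and $R_a$ includes the list. The claim follows.

(3) The coins of $a$ are independent of $(H,O_a)$. By (2), the distribution of $T_a^0$ given $(\bar R_a,Y_a)$ equals its distribution given $(R_a,Y_a)$. The table $T_a^1$ is drawn from this distribution with an independent seed. □

For $\omega\in\{0,1\}^F$, let $T^\omega=(T_a^{\omega_a})_{a\in F}$ and $|\omega|=\sum_a\omega_a$. Let $\mathrm{out}(T)$ be the output of the protocol on input $T$.

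**Proposition 17** *Each $T^\omega$ has the distribution of the original input. Almost surely,*

$$
\sum_\omega(-1)^{|\omega|}\,\mathrm{out}(T^\omega)=0 .
$$

Proof:

Perform the events in a linear extension of $\prec$. We maintain the following claim for every $\omega$ that is zero on the factors not yet split: $T^\omega$ has the original distribution, and almost surely the protocol on $T^\omega$ sends $M_j(\omega|_{K_j})$ for each $e_j$ performed so far.

At a send $e_j$, the sender's factors that have been split are exactly those in $F(j)\cap K_j$, by Proposition 13 (1). So Operation 14 preserves the claim.

At a split $g_a$, consider $\omega$ with $\omega_a=1$. The other tables of $T^\omega$ and all bundles so far are functions of $\bar R_a$. Also, $a\notin K_j$ for each send $e_j$ so far. By Proposition 16 (3), exchanging $T_a^0$ and $T_a^1$ preserves the joint distribution with $\bar R_a$. So the claim for $\omega$ follows from the claim with $\omega_a$ set to zero.

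At the end, $\mathrm{out}(T^\omega)$ depends on $\omega$ only through its restriction to $U_{t+1}$. Since $U_{t+1}\neq F$, the terms cancel in pairs. □

The second versions can leak information about tables that have not yet been split. We bound this leakage.

**Proposition 18** *We have $I(T_a^0;R_a)\le2^mc$. If no send precedes $g_a$, then $I(T_a^0;R_a)=0$.*

Proof:

Perform the predecessors of $g_a$ in a linear extension. At any stage, let $L$ be the set of factors not yet split. Let $P$ consist of the bundles so far and both versions of each table split so far. Put $J=I(T_L^0;P)$. We claim that $J\le2^rc'$, where $r$ is the number of splits so far and $c'$ is the sum of $c_j$ over the sends so far. Initially $J=0$.

A send $e_j$ adds at most $2^{|K_j|}c_j\le2^rc_j$ bits to $P$, which preserves the claim.

Consider a split $g_b$, and put $X=T^0_{L\setminus\{b\}}$. The pair $(X,P)$ determines $R_b$ and is a function of $\bar R_b$. By Proposition 16 (3), $T_b^0$ and $T_b^1$ are independent and identically distributed given $(X,P,Y_b)$. Therefore

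$$
\begin{aligned}
I(X;T_b^1\mid P,Y_b,T_b^0)&\le I(X,T_b^0;T_b^1\mid P,Y_b)\\
&=I(X;T_b^1\mid P,Y_b)\\
&\le I(X;P,Y_b,T_b^1)=I(X;P,Y_b,T_b^0).
\end{aligned}
$$

The noise $\xi_b$ is independent of $(X,P,T_b^0)$, and $X$ is independent of $T_b^0$. Hence

$$
I(X;P,Y_b,T_b^0)=I(X;P\mid T_b^0)\le J.
$$

By the chain rule, $I(X;P,T_b^0,T_b^1)\le2J$. This proves the claim.

At the final stage, $R_a$ is a function of $(T^0_{L\setminus\{a\}},P)$. Thus $I(T_a^0;R_a)\le I(T_a^0;P\mid T^0_{L\setminus\{a\}})\le J$. □

Every table has at most $D$ entries, and $\lambda_a\ge1$. Propositions 11, 13 (2) and 18 therefore give, for every $a\in F$,

$$
\frac{\delta_a}{\lambda_a}\le\varepsilon,\qquad\text{where}\quad\varepsilon=\frac{2^mc/W+3D\sqrt\tau}{\ln(1/\tau)}. \tag{3}
$$

Finally, define the normalized differences

$$
\Delta_a=\frac{T_a^0-T_a^1}{\sqrt2\,\sigma_a}.
$$

We compare them with standard Gaussian tables $G_a$ $(a\in F^+)$, which are independent of each other and of the experiment. For matrices, $\|\cdot\|$ denotes the Frobenius norm.

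**Proposition 19** *(1) If $\varphi(v,\bar R_a)$ is nonnegative and convex in $v$, then*

$$
E\varphi(\Delta_a,\bar R_a)\le E\varphi(\sqrt2G_a,\bar R_a).
$$

*(2) We have $E[\Delta_a\Delta_a^{\top}\mid\bar R_a]=\mathrm{Id}-\Gamma_a$, where $\Gamma_a$ is a positive semidefinite matrix determined by $R_a$, and $E\|\Gamma_a\|^2\le\delta_a$.*

Proof:

Put $\xi_a'=(Y_a-T_a^1)/\sigma_a$, so that $\Delta_a=(\xi_a'-\xi_a)/\sqrt2$. By Proposition 16 (3), $\xi_a$ and $\xi_a'$ are independent and identically distributed given $(\bar R_a,Y_a)$. In particular, each of them is standard Gaussian given $\bar R_a$.

(1) The vector $\Delta_a$ is the average of $\sqrt2\xi_a'$ and $-\sqrt2\xi_a$. Apply convexity.

(2) We have $E[\Delta_a\Delta_a^\top\mid\bar R_a,Y_a]=\mathrm{Cov}(\xi_a\mid R_a,Y_a)$. Average over $Y_a$, using Proposition 16 (2). This gives the formula with

$$
\Gamma_a=E[\mu\mu^\top\mid R_a],\qquad\mu=E[\xi_a\mid R_a,Y_a].
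$$

Both $\Gamma_a$ and $\mathrm{Id}-\Gamma_a$ are positive semidefinite. Hence $E\|\Gamma_a\|^2\le E\,\mathrm{tr}\,\Gamma_a=\delta_a$. □

## 7 Optimality of the operations

For tables $v_a$ $(a\in F^+)$, define the multilinear form

$$
Z(v)=\sum_{z}\prod_{a\in F^+}v_a(z_a),
$$

where $z$ ranges over the configurations of $N$ and $z_a$ is its restriction to $N_a$. Writing $B_F(v)$ for the belief table computed from $(v_a)_{a\in F}$, we have $Z(v)=\langle v_o,B_F(v)\rangle$.

For $a\in F$, write $Z(v)=\langle v_a,u_a\rangle$, where the vector $u_a$ is multilinear in the other tables. For $V\subseteq F\setminus\{a\}$, let

$$
\rho_a(v_V)=E[u_au_a^\top],
$$

where the tables in $V$ are fixed at $v_V$ and all others are the Gaussian tables $G_b$.

The following is a version, for real tables and variables shared by many factors, of the computation in [8]. It is the point at which minimum cuts enter the lower bound.

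**Proposition 20** *We have $EZ(G)^2=D$ and $E\|B_F(G)\|^4\le3^mD^2$. Moreover,*

$$
E\|\rho_a(G_V)\|^2\le\frac{3^mD^2}{\lambda(a,V\cup\{a\})}.
$$

Proof:

In the expansion of $EZ(G)^2$, a pair of configurations contributes 1 if they are equal and 0 otherwise. This gives the first claim.

The other claims involve sums over four configurations $z^1,\dots,z^4$. By Isserlis' formula, $E\prod_{i=1}^4G_b(z^i_b)$ is a sum over the three pairings of $\{1,2,3,4\}$. A pairing contributes 1 if the paired configurations agree on $N_b$, and 0 otherwise.

Fix a pairing for every factor, and count the quadruples that respect all of them. A variable $x$ contributes a factor $d_x^2$ if all factors containing it have the same pairing. Otherwise its four values must coincide, and it contributes $d_x$. So the count is at most $D^2$, and $EZ(G)^4\le3^{m+1}D^2$. Since $EZ(G)^4=3E\|B_F(G)\|^4$, the second claim follows.

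With brackets denoting indicators, we have

$$
\|\rho_a(G_V)\|^2=\sum_{z^1,\dots,z^4}[z^1_a=z^3_a][z^2_a=z^4_a]\prod_{b\in F^+\setminus(V\cup\{a\})}[z^1_b=z^2_b][z^3_b=z^4_b]\ \prod_{b\in V}\prod_{i=1}^4G_b(z_b^i).
$$

Thus $a$ has the pairing $13|24$, and the factors outside $V\cup\{a\}$ have the pairing $12|34$. For each of the $3^{|V|}$ choices on $V$, let $S$ be the set of factors with pairing $13|24$. Then $a\in S\subseteq V\cup\{a\}$, and every $x\in\partial S$ contributes $d_x$. The count is at most $D^2/s(S)$, which proves the third claim. □

We now transfer these estimates to the differences.

**Proposition 21** *Suppose $\varepsilon\le12^{-m}/4$ in (3). Then, with probability at least $12^{-m}/16$, some entry of $B_F(\Delta)$ has absolute value at least $1/2$.*

Proof:

Order the factors as $a_1,\dots,a_m$, consistently with the order $\prec$ of their splits. Let $\Theta_i$ be the expectation of $Z^2$ when $a_1,\dots,a_i$ carry their tables $\Delta$, and all other factors carry their tables $G$. Then $\Theta_0=D$ and $\Theta_m=E\|B_F(\Delta)\|^2$.

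Fix $i$, and put $a=a_i$ and $V=V_a\subseteq\{a_1,\dots,a_{i-1}\}$. The tables $\Delta_{a_1},\dots,\Delta_{a_{i-1}}$ are functions of $\bar R_a$. By Proposition 19 (2),

$$
\Theta_{i-1}-\Theta_i=E[u_a^\top\Gamma_au_a],
$$

where $u_a$ is evaluated at these differences and at Gaussian tables elsewhere.

We first replace $\Delta_b$ by $\sqrt2G_b$ for each $b\in\{a_1,\dots,a_{i-1}\}\setminus V$, starting with the latest. The expression $u_a^\top\Gamma_au_a$ is a nonnegative quadratic form in the table of $b$, and hence convex. To apply Proposition 19 (1), we check that its other non-Gaussian ingredients are functions of $\bar R_b$. We use Proposition 16 (1).

- Each remaining $\Delta_f$ has $f$ earlier than $b$, or $f\in V$. In neither case does $g_f$ follow $g_b$, since $b\notin V$.
- The factors $a$ and $b$ have different holders, as otherwise $b\in V$. So $R_a$ consists of originals other than $T_b^0$ and results of events preceding $g_a$. None of these events equals or follows $g_b$. Hence $\Gamma_a$ is a function of $\bar R_b$.

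Each replacement costs a factor 2. By the Cauchy-Schwarz inequality,

$$
\Theta_{i-1}-\Theta_i\le2^{i-1-|V|}\,E\,\mathrm{tr}\big(\Gamma_a\,\rho_a(\Delta_V)\big)\le2^{i-1-|V|}\sqrt{\delta_a\,E\|\rho_a(\Delta_V)\|^2}.
$$

Next, $\rho_a(v_V)=AA^\top$, where $A$ is the coefficient matrix of $u_a$ as a multilinear function of the tables outside $V\cup\{a\}$. The matrix $A$ is linear in each $v_b$ $(b\in V)$, and $\|AA^\top\|^2$ is the fourth power of its Schatten 4-norm. So $\|\rho_a(v_V)\|^2$ is convex and homogeneous of degree four in each $v_b$. Applying Proposition 19 (1) to the factors of $V$, again starting with the latest, we get

$$
E\|\rho_a(\Delta_V)\|^2\le4^{|V|}E\|\rho_a(G_V)\|^2\le\frac{4^{|V|}3^mD^2}{\lambda_a}.
$$

By (3), $\Theta_{i-1}-\Theta_i\le2^{i-1}D\sqrt{3^m\varepsilon}$. Summing over $i$ gives

$$
D-\Theta_m\le D\sqrt{12^m\varepsilon}\le D/2.
$$

Put $X=\|B_F(\Delta)\|^2$. We have shown that $EX\ge D/2$. Replacing all differences in reverse order, Propositions 19 (1) and 20 give $EX^2\le4^m3^mD^2$. By the Paley-Zygmund inequality,

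$$
\Pr(X\ge D/4)\ge\Pr(X\ge EX/2)\ge\frac{(EX)^2}{4EX^2}\ge\frac{12^{-m}}{16}.
$$

The table $B_F(\Delta)$ has at most $D$ entries, and the result follows. □

We can now prove the main theorem. Put

$$
\ell_0=8m(9m+\log_2D),\qquad\gamma_m=\frac1{5184\,m^2\,24^m}.
$$

**Theorem 22** *Let a structure and a schedule of width $W$ be given, and let $\ell\ge\ell_0$ be an integer.*

*(1) A deterministic protocol of cost at most $pm(m+1)W\ell$ computes $B_F$ exactly on all inputs with integer entries in $[0,2^\ell]$.*

*(2) Suppose that, on every input with integer entries in $[2^{\ell-1},2^\ell]$, a protocol outputs all entries of $B_F$ within relative error $2^{-\ell}$ with probability at least $2/3$. Then its cost is at least $\gamma_mW\ell$.*

Proof:

(1) This follows from Theorem 9, since $\log_2D+1\le\ell$.

(2) We may assume $W\ge1$. Suppose the cost is less than $\gamma_mW\ell$. Run $108m$ independent copies in parallel under the same schedule, and output the entrywise median. By Hoeffding's inequality, the failure probability is at most $e^{-6m}$. The cost is now

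$$
c\le\frac{W\ell}{48\,m\,24^m}.
$$

Given real tables with entries in $[1,2]$, apply this protocol to the tables $\lfloor2^{\ell-1}T_a\rfloor$ and multiply the output by $2^{-m(\ell-1)}$. Each entry of $B_F$ is a sum of at most $D$ products of $m$ numbers in $[1,2]$. Rounding changes it by at most $m2^mD2^{-\ell}$. A successful run adds an error of at most $2^mD2^{-\ell}$. The total error in each entry is therefore at most $4^mD2^{-\ell}$.

By averaging, fix the random bits so that this error bound fails with probability at most $e^{-6m}$ on a uniform input. Apply Section 6 to the resulting deterministic protocol, with $\tau=2^{-\ell/(4m)}$. We have

$$
\ln(1/\tau)\ge\frac{\ell}{6m}\ge1,\qquad3D\sqrt\tau\le3\cdot2^{-9m}\le\frac{12^{-m}}8.
$$

Hence

$$
\varepsilon\le\frac{6m\,2^mc}{W\ell}+\frac{12^{-m}}8\le\frac{12^{-m}}4,
$$

and Proposition 21 applies.

By Proposition 17, each $T^\omega$ is uniform. So the error bound holds on all $2^m$ inputs $T^\omega$, except with probability at most $2^me^{-6m}<12^{-m}/16$. By multilinearity,

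$$
\sum_\omega(-1)^{|\omega|}B_F(T^\omega)=\Big(\prod_{a\in F}\sqrt2\,\sigma_a\Big)B_F(\Delta).
$$

The corresponding sum of outputs is zero almost surely, and $\prod_a\sigma_a\ge\tau^{2m}=2^{-\ell/2}$. Therefore, with probability greater than $1-12^{-m}/16$, every entry of $B_F(\Delta)$ has absolute value at most

$$
2^{\ell/2}\cdot2^m\cdot4^mD2^{-\ell}=8^mD2^{-\ell/2}<1/2.
$$

This contradicts Proposition 21. □

Because the bound is linear in $\ell$, it also covers messages made of real numbers.

**Corollary 23** *Suppose the agents compute $B_F$ exactly on all inputs with entries in $[1,2]$ by exchanging $n$ real numbers under a schedule of width $W$. Suppose each message and the output are Lipschitz functions of the agent's tables and received numbers. Then $n\ge\gamma_mW$.*

Proof:

The transmitted numbers are bounded, and the entries of $B_F$ are at least 1. Rounding each number to $\ell+C$ bits, for a constant $C$ independent of $\ell$, gives relative error at most $2^{-\ell}$. After scaling the inputs by $2^{\ell-1}$, Theorem 22 gives $n(\ell+C)\ge\gamma_mW\ell$. Let $\ell\to\infty$. □

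## 8 Belief updating in MSBNs

The tables of a BN are normalized, and agents want posterior probabilities. We show that the width still determines the cost.

A DAG defines a structure with one factor for each variable $x$, whose domain consists of $x$ and its parents $\pi(x)$. Its holder knows $P(x|\pi(x))$ and a *finding* on $x$, that is, a set of states that remain possible [9]. Let $e$ denote all the findings. The query is a single variable $q$.

**Theorem 24** *Consider a connected DAG on $m$ variables, each with at least three states, with any allocation of factors and any schedule of width $W$. Let the conditional probabilities be multiples of $2^{-\ell}$, where $\ell\ge2\ell_0$, and let $P(e)>0$. The least cost of computing $P(q|e)$ exactly, with probability at least $2/3$ on every such input, lies between $\frac123^{-m}\gamma_mW\ell$ and $pm(m+1)W\ell$.*

Proof:

For the upper bound, multiply each $2^\ell P(x|\pi(x))$ by the indicator of its finding, apply Theorem 22 (1), and normalize.

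For the lower bound, reserve two states $*$ and $\bot$ of each variable, and call the others *ordinary*. Let $W'$ be the width when only ordinary states are kept. Since $d_x\le3(d_x-2)$, every size shrinks by a factor of at most $3^m$. Hence $W'\ge3^{-m}W$.

Put $\ell'=\ell-\lceil\log_2D\rceil$, so that $\ell'\ge\ell/2\ge\ell_0$. Take tables $T_x$ over the ordinary states, with integer entries in $[0,2^{\ell'}]$. The holder of $T_x$ defines $P(x|\pi(x))$ as follows.

- If $x$ and all its parents are in ordinary states, the entry is $2^{-\ell}T_x$.
- If $x$ and all its parents are in state $*$, the entry is $2^{-\ell}$.
- All remaining probability is assigned to $x=\bot$.

The first two rules assign at most $d_x2^{\ell'-\ell}\le1$ to each parent configuration, so this is valid. The finding is $x\ne\bot$.

The DAG is connected. Hence a configuration of positive probability that agrees with $e$ is either entirely ordinary or entirely $*$. For each ordinary state $v$, it follows that

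$$
\frac{P(q=v\mid e)}{P(q=*\mid e)}=\frac{2^{-m\ell}B_F(v)}{2^{-m\ell}}=B_F(v).
$$

The target thus recovers $B_F$. By Theorem 22 (2), the cost is at least $\gamma_mW'\ell'$. □

If several agents want several posteriors, the protocols can be run in parallel. For a fixed structure, the cost is then governed by the largest of their widths.

How much can be gained by repeating CommunicateBelief? Regard the query factor $o$ as held by the target, and suppose some factor is held by another agent. A set *separates* two factors if it contains exactly one of them. Define

$$
\kappa=\max_{a,b}\ \min\{s(S):S\subseteq F^+\text{ separates }a\text{ and }b\},
$$

where the maximum is over pairs $a,b\in F^+$ with different holders.

**Proposition 25** *Every schedule has width at least $\kappa$. The schedule of $m$ executions of CommunicateBelief, on any tree of the agents, has width $\kappa$.*

Proof:

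Let $a,b$ attain $\kappa$, and let the budget be smaller. The first of them to be released would have a hull that omits the other, which is impossible. So neither is released. At least one of them is a factor of $F$ not held by the target, and the budget is insufficient.

Now let the budget be $\kappa$. At the start of an execution, say that a factor is *known* to an agent if the agent holds it or has received it in some $K_i$. Call a factor of $F$ *pending* if it is not known to all agents. Suppose some pending factor is not held by the target.

Call $S\subseteq F$ *tight* if $s(S)\le\kappa$ and $S$ has the least size among sets separating some pending $a\in S$ from some $b\in F^+\setminus S$. A tight set exists, by taking $b=o$. Choose one with the fewest factors, with its $a$ and $b$.

Suppose $S$ contains a pending factor $a'$ whose holder differs from that of $a$. Let $Y$ be a set of least size separating $a$ and $a'$. By complementing, assume $b\notin Y$. Then $S\cup Y$ separates $a$ and $b$, so $s(S\cup Y)\ge s(S)$. By (2), $s(S\cap Y)\le s(Y)\le\kappa$. Thus $S\cap Y$ is tight for the pair $a,a'$ and has fewer factors, a contradiction.

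So all of $S$ is known to the holder of $a$. Therefore $a$ lies in $K_j$ at that agent's first send of the execution. By Proposition 4 (1), it is known to all agents when the execution ends. After at most $m$ executions, every pending factor is held by the target, and the budget is sufficient. □

This identifies a setting in which linkage trees are optimal. Suppose two subnets have as inputs arbitrary belief tables on the clusters of their JTs. Every linkage lies in a host cluster on each side, so $\kappa$ is at least the number of entries of the largest linkage table. By Corollary 23, no schedule or Lipschitz encoding reduces the number of transmitted values in [16] by more than a factor depending on $m$.

When the inputs are the original conditional probability tables, repetition can matter greatly.

**Proposition 26** *For all $k\ge1$ and $r\ge2$, there is a BN structure with two agents and $d$ states per variable such that $r$ alternating messages give width $d$, while every schedule of fewer than $r$ messages has width $d^{k+1}$.*

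Proof:

Take a complete $k$-ary tree directed toward $q$, with $q$ at level $r$ and the parentless variables at level 0. One agent holds the factors of the even levels and sends first. The other holds those of the odd levels. The target is the holder of level $r$.

The factors of a variable and its ancestors form a set of size $d$. With budget $d$, message $j$ therefore releases level $j-1$, and $r$ messages suffice. Every nonempty subset of $F$ has a nonempty boundary, so no smaller budget does.

Now take any schedule and a budget below $d^{k+1}$. A factor above level 0 has $k+1$ variables. Each is shared with $o$, or with a factor at an adjacent level, which the other agent holds. The factor cannot be released until one of these neighbors has been released. By induction, $K_j$ contains only factors of level at most $j-1$. The target needs level $r-1$, so fewer than $r$ messages are insufficient. With budget $d^{k+1}$, every factor can be released by itself. □

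For fixed $k$ and $r$, with $d\ge3$ and $\ell\ge2\ell_0$, Theorem 24 gives a cost of $\Theta(d\ell)$ bits with $r$ messages. With fewer, the cost is $\Theta(d^{k+1}\ell)$, which is the order of sending the tables themselves.

## 9 Conclusion

For a fixed structure and sufficient precision, the communication needed for exact belief updating is determined, up to a constant factor, by the width of the schedule. The width is found from minimum cuts and attained by passing ordinary belief tables. Xiang [16] showed that small messages do not require repeated propagation within a subnet. Repeated communication between subnets can be necessary, and the width tells how much each repetition saves.

The results have limits. The upper bound is polynomial in the number of tables, but the lower bound loses a factor exponential in that number. The cost for networks of many small tables therefore remains open, as does the cost of inference with constant relative error. The lower bound treats the tables as private inputs, so it does not describe the entry of new evidence once the tables are known to all. Finally, ReleaseBelief assumes a known structure and may send tables over variables internal to a subnet. Protocols that conceal these variables obey the lower bound, but we have not shown that they can attain it.

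## References

[1] H. Abelson. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27(2):384–392, 1980.

[2] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Computer and System Sciences*, 45(2):204–232, 1992.

[3] M. Blanc, P. Dwivedi, M.R.D. Hansen, N. Limaye, and M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082, 2026.

[4] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Information Theory*, 68(11), 2022.

[5] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176:737–755, 2020.

[6] R.E. Gomory and T.C. Hu. Multi-terminal network flows. *J. Society for Industrial and Applied Mathematics*, 9(4):551–570, 1961.

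[7] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Information Theory*, 51(4):1261–1282, 2005.

[8] P. Hayden, S. Nezami, X.-L. Qi, N. Thomas, M. Walter, and Z. Yang. Holographic duality from random tensor networks. *J. High Energy Physics*, 2016(11):9, 2016.

[9] F.V. Jensen. *An Introduction to Bayesian Networks.* UCL Press, 1996.

[10] E. Kushilevitz and N. Nisan. *Communication Complexity.* Cambridge University Press, 1997.

[11] M. Langberg, S. Li, S.V. Mani Jayaraman, and A. Rudra. Topology dependent bounds for FAQs. In *Proc. ACM Symposium on Principles of Database Systems*, 2019. arXiv:2003.05575.

[12] Z.-Q. Luo and J.N. Tsitsiklis. On the communication complexity of distributed algebraic computation. *Journal of the ACM*, 40(5):1019–1047, 1993.

[13] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Computing*, 22(1):211–219, 1993.

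[14] Y. Xiang. Distributed scheduling of multiagent communication. In *Proc. 1st International Conf. on Multi-Agent Systems*, 1995.

[15] Y. Xiang. A probabilistic framework for cooperative multi-agent distributed interpretation and optimization of communication. *Artificial Intelligence*, 87(1-2):295–342, 1996.

[16] Y. Xiang. Belief updating in multiply sectioned Bayesian networks without repeated local propagations. *International J. Approximate Reasoning*, 23(1):1–21, 2000.

[17] Y. Xiang. Comparing alternative methods for inference in multiply sectioned Bayesian networks. In *Proc. 15th International FLAIRS Conf.*, 2002.

[18] Y. Xiang and F.V. Jensen. Inference in multiply sectioned Bayesian networks with extended Shafer-Shenoy and lazy propagation. In *Proc. 15th Conf. on Uncertainty in Artificial Intelligence*, pages 680–687, 1999.

[19] Y. Xiang and V. Lesser. On the role of multiply sectioned Bayesian networks to cooperative multiagent systems. *IEEE Trans. Systems, Man, and Cybernetics, Part A*, 33(4):489–501, 2003.

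[20] Y. Xiang, D. Poole, and M.P. Beddoes. Multiply sectioned Bayesian networks and junction forests for large knowledge based systems. *Computational Intelligence*, 9(2):171–220, 1993.

## Appendix: Frequently used abbreviations and notation

| Symbol | Meaning |
|---|---|
| BN, MSBN | Bayesian network, multiply sectioned Bayesian network |
| DAG, JT | directed acyclic graph, junction tree |
| $m$, $p$, $t$ | numbers of factors, agents and messages |
| $D$, $\ell$ | number of joint states, bits of precision |
| $\partial S$, $s(S)$, $B_S$ | boundary, size and belief table of a set of factors |
| $U_j$, $K_j$ | factors available to the sender of message $j$, and those it can pass on |
| $W$ | width of the schedule |
| $X_a$ | hull of factor $a$ |
| $e_j$, $g_a$ | send and split events |
| $R_a$ | record of the holder when $a$ is split |
| $V_a$ | factors whose splits precede that of $a$ |
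| $\Delta_a$ | normalized difference of the two versions of table $a$ |
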